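# The cost of burst misclassification noise in PAC learning

Claude

*Autonomous unpublished manuscript*

*Keywords:* Concept learning; Noise; PAC learning; Sample complexity; Lower bounds

## 1. Introduction

An adversary who corrupts labels may do more damage if it sees the whole sample first. This paper measures that damage in numbers of examples.

Sloan [16] proved that if an adversary controls the labels of a *random* fraction $\nu<1/2$ of the examples, then $O(\varepsilon^{-2}(1-2\nu)^{-2}\ln(|C|/\delta))$ examples suffice to learn a finite class $C$, just as for random noise [2]. His Corollary 10 asserts the same for a *burst* adversary, who picks the corrupted examples after the sample is drawn. That assertion is too strong. Bshouty, Eiron and Kushilevitz [6], who call this nasty classification noise, showed that error about $2\nu$ is unavoidable, and about $\nu$ even for randomized hypotheses. Blanc [4] recently showed that randomized hypotheses reach error $\nu+\Delta$ from $\tilde O(d/\Delta^4)$ examples, where $d$ is the VC dimension. So the corollary can be repaired by asking for error $\nu+\Delta$. The question left is whether its quadratic sample bound can be kept.

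We show that it cannot, and we find the exact answer in two cases. Both answers allow randomized hypotheses and arbitrary running time.

- If $C$ consists of $N$ concepts that are pairwise uncorrelated under some distribution, then error $\nu+\Delta$ with confidence $9/10$ takes $\Theta(\nu^3\Delta^{-4}\ln N)$ examples. This holds when $\Delta/\nu$ is below an absolute constant, $\nu+2\Delta\le 1/2$, and $N\ge(\nu/\Delta)^5$. Hence the fourth power in Blanc's bound is optimal.
- For halfspaces through the origin of $\mathbb R^n$, with $n\ge2$ and $0<\nu<1/2$ fixed, the best expected error from $m$ examples is $\nu+\Theta(m^{-n/(4n-2)})$ as $m\to\infty$. Already in the plane the rate is $m^{-1/3}$.

If the adversary must decide on each label before seeing later instances, the usual rate $m^{-1/2}$ is achievable in both cases, up to a logarithmic factor for halfspaces.

## 2. Definitions and notation

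### 2.1. Concepts and hypotheses

A concept is a function $c:X\to\{-1,1\}$. A hypothesis is a function $h:X\to[-1,1]$, which predicts $1$ on $x$ with probability $(1+h(x))/2$. For a target $c$ and a distribution $P$ on $X$, its error is
$$\operatorname{err}(h)=\mathbf E_{x\sim P}\,\frac{1-h(x)c(x)}2 .$$
Ordinary hypotheses are a special case, so our lower bounds cover them. We make the usual measurability assumptions.

Concepts $c,c'$ are *uncorrelated* under a distribution $U$ if $\mathbf E_U[cc']=0$. The class $\mathrm{HS}_n$ has domain $\mathbb R^n$ and contains, for each unit vector $\theta$, the concept equal to $1$ exactly when $\theta\cdot x\ge0$. All these concepts label the origin $1$.

### 2.2. Noise

**Definition 1.** Under *burst noise* of rate $\nu$, first $m$ instances are drawn independently from $P$ and labeled by $c$. An adversary who knows $c$, $P$ and the sample then flips at most $\nu m$ labels. The learner receives the result. It knows $C$ and $\nu$ but not $P$, and it may toss private coins. The adversary is *sequential* if it fixes each label before the next instance is drawn.

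**Definition 2.** The *optimal excess error* $\operatorname{Exc}(C,\nu,m)$ is the infimum over learners of the supremum, over $c\in C$, $P$ and burst adversaries, of $\mathbf E\operatorname{err}(h)-\nu$.

### 2.3. Vectors

For $v,w\in\mathbb R^R$ we write
$$\langle v,w\rangle=\frac1R\sum_i v_iw_i,\qquad \|v\|=\frac1R\sum_i|v_i|,\qquad \bar v=\frac1R\sum_i v_i .$$
The ordinary Euclidean norm is $|v|$, and $vw$ is the coordinatewise product. Given a list of instances $z_1,\dots,z_R$, we identify a function with its vector of values on the list. The Kullback–Leibler divergence of a law $\mu$ from the standard Gaussian law is $D(\mu)$.

## 3. Lower bound results

Blanc [4] showed that $O(d/\Delta^2)$ examples give error $\nu+\Delta$ if $P$ is known. He also showed that $O(d/\Delta^2)$ examples come within $\Delta$ of the optimal error for malicious noise. For burst noise we know of no earlier lower bound of order higher than $\Delta^{-2}$. Seeing the sample is known to help an adversary by a polynomial factor in Gaussian mean testing [7] and in support size estimation [5]. The next theorem, together with Proposition 12, shows the same for PAC learning with label noise.

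**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $0<\Delta\le\nu/K$, $\nu+2\Delta\le1/2$ and $N\ge(\nu/\Delta)^5$. Suppose $C$ contains $N$ concepts that are pairwise uncorrelated under some distribution. If a learner uses*
$$m\le\frac{\nu^3\ln N}{K\Delta^4}$$
*examples, then for some target, distribution and burst adversary of rate $\nu$, its error exceeds $\nu+\Delta$ with probability at least $1/5$.*

Like the method of induced distributions [11], the proof makes different targets produce similar data. Imagine labeling $R$ instances with random noise of rate just below $1/2$. If $R$ is not too large, the learner gains almost nothing beyond the slight bias of each label toward its own true value. Our adversary cancels that bias by placing the wrong labels on instances that are slightly heavier under $P$. A fixed rule for doing so would be betrayed by the frequencies in the sample. After seeing the sample, however, the adversary can make its choice exactly independent of those frequencies.

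We set this up in a form that will also serve for halfspaces.

**Definition 4.** A *design* with parameters $R,\kappa$ is a joint law of a list $z\in X^R$ (repetitions allowed), a concept $c\in C$, and vectors $g\in\mathbb R^R$ and $y\in[-1,1]^R$, such that:

1. the conditional law $\mu$ of $g$ given $(z,c)$ always has $D(\mu)\le\kappa$;
2. all concepts that occur agree on some fixed instance $x_0$.

We need one result from probability theory.

**Lemma 5** (Talagrand [17]). *A vector $u$ with law $\mu$ can be coupled with a standard Gaussian vector $G$ so that $\mathbf E|u-G|^2\le2D(\mu)$.*

By gluing two such couplings along $G$, any two laws $\mu,\mu'$ can be coupled at expected distance at most $\sqrt{2D(\mu)}+\sqrt{2D(\mu')}$.

**Lemma 6.** *Fix a design, numbers $0<p\le1$ and $\sigma>0$, and a learner that uses $m$ examples. There is an experiment that draws a target $c$ and a distribution $P$, then draws a sample, and then runs an adversary with no limit on its flips. The experiment produces $(z,c,g,y)$ with the law of the design, and has these properties.*

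*(a) The learner's hypothesis $h$ is conditionally independent of $(c,g)$ given $(z,y)$.*

*(b) We have $\operatorname{err}(h)\ge\frac p2\bigl(1-\langle h,c-\sigma g\rangle-\zeta\bigr)$, where $\zeta\ge0$ and*
$$\mathbf E\zeta\le\sigma\left(\frac\sigma2+\frac{1+\sqrt{2\kappa}+\sigma\sqrt{8pm}}{\sqrt R}\right).$$

*(c) The number of flips has the law of $\operatorname{Bin}(m,q)$ with random parameter $q=\frac p2(1-\langle y,c\rangle+\zeta')$, where $\Pr[\zeta'\ge t]\le e^{-Rt^2/(8\sigma^2)}$ for all $t>0$.*

**Proof.** Draw $(z,c)$ from the design, and independently draw a standard Gaussian $G\in\mathbb R^R$. Let $\tau_i$ be $\sigma G_i$ truncated to $[-1/2,1/2]$, and put $w_i=(1-\tau_i)/(1-\bar\tau)$, so that $\bar w=1$. Define a distribution on indices by
$$\pi_G(0)=1-p,\qquad \pi_G(i)=pw_i/R\quad(1\le i\le R).$$
Let $P$ be its image under $0\mapsto x_0$, $i\mapsto z_i$. The sample is the image of a sequence $I$ of $m$ independent indices from $\pi_G$. We may give $I$ to the adversary, since it could draw $I$ itself from the conditional law given $z$, $G$ and the instances.

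Let $\mu_I$ be the law of $G$ given $I$. Then $\mathbf ED(\mu_I)$ is the mutual information of $G$ and $I$. Comparing with the distribution $\pi_0$ obtained for $G=0$, and bounding divergence by $\chi^2$, we get
$$\mathbf ED(\mu_I)\le m\,\mathbf E\operatorname{KL}(\pi_G\,\|\,\pi_0)\le mp\,\mathbf E\,\frac1R\sum_i\frac{(\tau_i-\bar\tau)^2}{(1-\bar\tau)^2}\le4pm\sigma^2. \tag{1}$$

Let $Q_{z,c}$ be the law of $cg$ given $(z,c)$ in the design. Sign changes preserve the Gaussian law, so $D(Q_{z,c})\le\kappa$. Given $(z,c,I)$, the vector $G$ has law $\mu_I$. The adversary takes the coupling of $\mu_I$ and $Q_{z,c}$ supplied by Lemma 5, and draws the partner $u$ of the actual $G$. By (1),
$$\mathbf E|G-u|\le\sigma\sqrt{8pm}+\sqrt{2\kappa}. \tag{2}$$
It sets $g=cu$ and draws $y$ from its law in the design given $(z,c,g)$. Each example with index $i\ge1$ independently receives the label $1$ with probability $(1+y_i)/2$, and $-1$ otherwise. Examples with index $0$ are left alone.

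Given $(z,c,I)$, the law of $u$ is $Q_{z,c}$, whatever $I$ is. Also $I$ is independent of $(z,c)$. Hence $(z,c,g,y)$ has the law of the design and *is independent of $I$*. The learner's input is made from $z$, $y$, $I$ and fresh coins, which proves (a).

For (b), ignoring index $0$ gives $\operatorname{err}(h)\ge\frac p2(1-\langle h,cw\rangle)$. Since $c(1-\sigma u)=c-\sigma g$, we may take
$$\zeta=\|w-(1-\sigma u)\|\le|\bar\tau|+\|\tau-\sigma G\|+\sigma\|G-u\| .$$
The first term has expectation at most $\sigma/\sqrt R$. The second has expectation at most $\sigma^2/2$, because $t-1/2\le t^2/2$. The third is bounded using $\|v\|\le|v|/\sqrt R$ and (2).

For (c), the joint law of $(z,c,g,y,I)$ is unchanged if we draw $I$ from $\pi_{G'}$ for a fresh Gaussian $G'$, with associated vectors $\tau',w'$. Put $b=cy$. Given $b$ and $G'$, the flips are independent with probability $\frac p2(1-\langle b,w'\rangle)$. This has the stated form, with
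$$\zeta'=\bar b-\langle b,w'\rangle=\frac{\langle b-\bar b,\tau'\rangle}{1-\overline{\tau'}} .$$
The denominator is at least $1/2$. The $\tau'_i$ are independent, symmetric and bounded by $\sigma|G'_i|$, so $\mathbf Ee^{s\tau'_i}\le e^{s^2\sigma^2/2}$. As $\sum_i(b_i-\bar b)^2\le R$, Chernoff's method gives the tail bound. $\square$

To obtain a legal adversary, we let it do nothing whenever it would exceed $\nu m$ flips. Call this event *overflow*. By averaging over $(z,c,G)$, a lower bound for the experiment then holds for some fixed target, distribution and adversary.

**Proof of Theorem 3.** Here $o(\cdot)$ refers to $K\to\infty$, uniformly in all other parameters. Let the $N$ concepts be uncorrelated under $U$. Pick any instance $x_0$, and keep $N'\ge N/2$ of them that agree on it. Set
$$p=2(\nu+2\Delta),\qquad \sigma=4\Delta/\nu,\qquad R=\lfloor \ln N/(10\sigma^2)\rfloor .$$
Then $\sigma=o(1)$, $N\ge\sigma^{-5}$, $1/R=o(\sigma^2)$ and $pm\sigma^2=O(R/K)$.

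The design is as follows. Draw the $z_i$ independently from $U$, and draw $c$ uniformly from the $N'$ concepts. Let $g$ be $\sigma c$ plus an independent standard Gaussian vector, and let $y=\operatorname{sign}g$. Then $\kappa=R\sigma^2/2$, so Lemma 6(b) gives $\mathbf E\zeta=o(\sigma)$.

*The number of flips.* The quantity $\langle y,c\rangle$ is an average of $R$ independent signs, each of mean $(\sqrt{2/\pi}-o(1))\sigma$. Its variance is $o(\sigma^2)$. By Lemma 6(c), with probability $1-o(1)$ we have $\langle y,c\rangle-\zeta'\ge\sigma/2$, and then
$$q\le(\nu+2\Delta)(1-2\Delta/\nu)\le\nu .$$
A binomial variable on $m$ trials with success probability above $1/m$ is at least its mean with probability above $1/4$ [9]. Apply this to the number of unflipped labels, the case $m=1$ being trivial. Overflow is therefore avoided with probability at least $1/4-o(1)$.

*The error.* Put $v_i=\tanh(\sigma g_i)$. Since $|t-\tanh t|\le t^2/2$, we have $\mathbf E\|v-\sigma g\|=o(\sigma)$. Let
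$$\Gamma=\mathbf E[(c_1-v_1)(c_2-v_2)\mid z,g].$$
Because $y$ is a function of $g$, Lemma 6(a) makes $h$ independent of $c$ given $(z,g)$. Expanding the square and using the symmetry of the coordinates,
$$\mathbf E\langle h,c-v\rangle^2\le4/R+\mathbf E|\Gamma|. \tag{3}$$

Given $(z,c)$, the density of $g$ relative to the standard Gaussian is $\prod_i\ell(c_i,g_i)$, where $\ell(s,t)=e^{\sigma st-\sigma^2/2}$. For $s=\pm1$,
$$\ell(s,t)\,(s-\tanh\sigma t)=s\cdot\frac{e^{-\sigma^2/2}}{\cosh\sigma t}.$$
The last factor is at most $1$ and does not depend on $s$. So Bayes' rule gives
$$\mathbf E|\Gamma|\le\mathbf E_{z,\xi}\Bigl|\frac1{N'}\sum_c c_1c_2\prod_{i\ge3}\ell(c_i,\xi_i)\Bigr|,$$
where $\xi$ is standard Gaussian and independent of $z$. Now $\mathbf E\,\ell(s,\xi_i)\ell(s',\xi_i)=e^{\sigma^2ss'}$. By Cauchy–Schwarz,
$$(\mathbf E|\Gamma|)^2\le\frac1{N'^2}\sum_{c,c'}(\mathbf E_U cc')^2\bigl(\mathbf E_Ue^{\sigma^2cc'}\bigr)^{R-2}\le\frac{e^{\sigma^2R}}{N'}\le2N^{-9/10}\le2\sigma^{9/2},$$
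since the terms with $c\ne c'$ vanish. Thus the right side of (3) is $o(\sigma^2)$.

Consequently $\langle h,c-\sigma g\rangle+\zeta\le\sigma/8$ with probability $1-o(1)$. In that case Lemma 6(b) gives
$$\operatorname{err}(h)\ge(\nu+2\Delta)\Bigl(1-\frac{\Delta}{2\nu}\Bigr)>\nu+\Delta .$$
This happens without overflow with probability at least $1/4-o(1)$, which exceeds $1/5$ for large $K$. $\square$

**Remark.** Theorem 3 applies with $N=n$ to every class containing the $n$ Boolean variables, such as monomials or $k$DNF. It applies with $N=2^d$ to parities on $d$ bits, whose VC dimension is $d$. For fixed $\nu$, small $\Delta$ and $d\ge5\log_2(\nu/\Delta)$, this gives $\Omega(d/\Delta^4)$. We may also take $\nu$ near $1/2$ and $\Delta=(1-2\nu)/4$. For $N\ge(\nu/\Delta)^5$, getting halfway from error $1/2$ to error $\nu$ then takes $\Omega((1-2\nu)^{-4}\ln N)$ examples.

### 3.1. Halfspaces

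Theorem 3 needs the class to grow as $\Delta$ shrinks. A polynomial loss also occurs for a single fixed class.

**Theorem 7.** *Fix $n\ge2$ and $0<\nu<1/2$. As $m\to\infty$,*
$$\operatorname{Exc}(\mathrm{HS}_n,\nu,m)=\Omega\bigl(m^{-n/(4n-2)}\bigr).$$

In this subsection $d=n-1$, and implied constants may depend on $n$. The class $\mathrm{HS}_n$ labels any $t$ points in $O(t^d)$ ways. We first collect four known results.

**Lemma 8.**

*(a) (Packing [10,14].) If a class labels any $t$ points in $O(t^d)$ ways, then under any finitely supported distribution it has a subclass of size $O(\varepsilon^{-d})$ that approximates each of its members with disagreement at most $\varepsilon$.*

*(b) (Batson, Spielman and Srivastava [3].) For finitely many $v_i\in\mathbb R^k$ there are weights $s_i\ge0$, at most $9k$ of them nonzero, with $\sum v_iv_i^{\top}\preceq\sum s_iv_iv_i^{\top}\preceq4\sum v_iv_i^{\top}$.*

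*(c) (Šidák [15].) The standard Gaussian measure of a finite intersection of slabs $\{t:|t\cdot v|\le b\}$ is at least the product of their measures.*

*(d) (Elton [8].) For each $\alpha>0$ there is $\beta_0>0$ with the following property. Let $v_1,\dots,v_k$ lie in the unit ball of a real normed space, and suppose $\sum s_jv_j$ has expected norm at least $\alpha k$ for uniform random signs $s_j$. Then there is a set $J$ of at least $\beta_0k$ indices such that $\sum_{j\in J}a_jv_j$ has norm at least $\beta_0\sum_{j\in J}|a_j|$ for all real $a_j$.*

The next lemma gives many halfspaces with two opposing properties. Every choice of their signs is favored by some labeling, yet many of their linear combinations nearly cancel. The scale $\gamma$ is the one familiar from halfspace discrepancy [1].

**Lemma 9.** *There is $\beta=\beta(n)>0$ such that the following holds for all large $k$, with $\gamma=k^{-1/2-1/(2d)}$. There are $r=\Theta(k)$ concepts $c_1,\dots,c_r\in\mathrm{HS}_n$ and a list of $R=\Theta(k)$ instances, none on their boundaries, such that:*

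*(i) for every $s\in\{-1,1\}^r$ there is $y\in[-1,1]^R$ with $s_j\langle y,c_j\rangle\ge\beta\gamma$ for all $j$;*

*(ii) the map $Ta=\sum_ja_jc_j$ from $\mathbb R^r$ to $\mathbb R^R$ satisfies $|Ta|\le M|a|$ on a subspace $L$ of dimension at least $r/2$, where $M=\Theta(k\gamma)$.*

**Proof.** Put $\omega=k^{-1/d}$, so that $\gamma=\sqrt{\omega/k}$. Choose unit vectors $\theta_1,\dots,\theta_k$ whose lines make pairwise angles at least $b\omega$, for a constant $b>0$. Let $c_1,\dots,c_k$ be the corresponding concepts.

*The Gram matrix.* Under the standard Gaussian distribution,
$$\mathbf E\,c_ic_j=\frac2\pi\arcsin(\theta_i\cdot\theta_j)=\sum_{l\text{ odd}}b_l\,(\theta_i\cdot\theta_j)^l,\qquad b_l=\Theta(l^{-3/2}).$$
Every matrix $((\theta_i\cdot\theta_j)^l)_{ij}$ is positive semidefinite. For $t\ge1$, only $O(t^d)$ of the lines make an angle in $[tb\omega,(t+1)b\omega)$ with a given one. Also $\cos\phi\le e^{-\phi^2/2}$ on $[0,\pi/2]$. So the absolute off-diagonal entries in a row sum to at most
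$$\sum_{t\ge1}O(t^d)\,e^{-lt^2b^2\omega^2/2}.$$
This is at most $1/2$ for all $l\ge l_0$, where $l_0=O(\omega^{-2})$. Hence the least eigenvalue of the Gram matrix is at least $\frac12\sum_{l\ge l_0}b_l=\Omega(\omega)$.

*The list.* The boundaries cut $\mathbb R^n$ into finitely many open cells. Choose a point $x$ in each. Apply Lemma 8(b) to the vectors $(1,c_1(x),\dots,c_k(x))$, each scaled by the square root of its cell's Gaussian measure. The first coordinate shows that the reweighted total mass is at most $4$. After normalizing, we have a distribution $U$ on at most $9(k+1)$ points under which the Gram matrix still has least eigenvalue $\Omega(\omega)$.

Let $e_1,\dots,e_k$ be the dual basis in the span of the $c_j$, so that $\mathbf E_U e_ic_j$ is $1$ for $i=j$ and $0$ otherwise. Put $e(x)=(e_1(x),\dots,e_k(x))$. The Gram matrix of the $e_j$ is the inverse of that of the $c_j$, so
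$$\mathbf E_U|e(x)|\le\bigl(\mathbf E_U|e(x)|^2\bigr)^{1/2}=O\bigl(\sqrt{k/\omega}\bigr)=O(1/\gamma).$$
Put each $x$ in the support of $U$ on the list $n_x=1+\lfloor k\gamma\,U(x)\,|e(x)|\rfloor$ times. The length $R$ is $O(k)$. It is at least $k$, because the Gram matrix is nonsingular.

*Property (i).* For a constant $A$, define
$$W=\{t\in[-A,A]^k:\ |t\cdot e(x)|\le A|e(x)|\text{ for all }x\text{ on the list}\}.$$
For $t\in W$, the function $y^t(x)=k\gamma\,U(x)\,(t\cdot e(x))/(An_x)$ takes values in $[-1,1]$, and
$$\langle y^t,c_j\rangle=\frac{k\gamma}{AR}\,t_j. \tag{4}$$

The set $W$ is an intersection of at most $10k+9$ slabs of half-width at least $A$. By Lemma 8(c), we can fix $A$ so that $W$ has Gaussian measure at least $e^{-k/100}$. Apply Lemma 5 to the Gaussian law conditioned on $W$. This couples a standard Gaussian $G$ with a point $t\in W$ so that $\mathbf E|G-t|\le\sqrt{k/50}$. With $s=\operatorname{sign}G$,
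$$\mathbf E\max_{t\in W}s\cdot t\ge k\sqrt{2/\pi}-k/\sqrt{50}\ge k/2 .$$

Now apply Lemma 8(d) to the coordinate vectors, in the norm $a\mapsto\max_{t\in W}a\cdot t/A$. We obtain a set $J$ of size $r\ge\beta_0k$ such that $\max_{t\in W}a\cdot t\ge A\beta_0\sum|a_j|$ for every $a$ supported on $J$. By convex separation, the projection of $W$ onto these coordinates contains $[-A\beta_0,A\beta_0]^J$. Keep only the concepts indexed by $J$. Then (4) gives (i).

*Property (ii).* Apply Lemma 8(a) to the uniform distribution on the list. For some $\varepsilon=\Theta(\omega)$, at most $r/4$ concepts approximate all the $c_j$ with disagreement at most $\varepsilon$. So $T=T_1+T_2$, where $T_1$ has rank at most $r/4$ and the squared entries of $T_2$ sum to at most $4rR\varepsilon$. At most $r/4$ singular values of $T_2$ exceed $M=4\sqrt{R\varepsilon}=\Theta(k\gamma)$. Let $L$ be the part of the kernel of $T_1$ orthogonal to the corresponding right singular vectors. $\square$

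**Proof of Theorem 7.** Use Lemma 9 with $k=\lceil A'm^{d/(2d+1)}\rceil$, where the constant $A'$ will be chosen large. For fixed $A'$ we have $\gamma=\Theta(m^{-n/(4n-2)})$. Moreover,
$$m\gamma^2/k=mk^{-2-1/d}\le A'^{-2}. \tag{5}$$

*The design.* The list is that of Lemma 9, and $x_0$ is the origin. Let $\Pi$ be the orthogonal projection onto $L$. Write $\mathbf E_0$ for expectation when $a$ is a centered Gaussian vector with covariance $\Pi$. Put $S(a)=\sum_j|a_j|$ and
$$\Lambda=\mathbf E_0S(a)=\sqrt{2/\pi}\sum_j\sqrt{\Pi_{jj}} .$$
Since $0\le\Pi_{jj}\le1$ and $\operatorname{tr}\Pi\ge r/2$, we have $\Lambda=\Theta(k)$. Set $\sigma=M/\Lambda=\Theta(\gamma)$.

Draw a pair $(a,j)$ with density $|a_j|/\Lambda$, relative to that Gaussian law for $a$ and counting measure for $j$. Let the target $c$ be the halfspace with normal $\operatorname{sign}(a_j)\theta_j$. On the list it equals $\operatorname{sign}(a_j)c_j$. Let $y$ be the vector that (i) provides for $s=\operatorname{sign}a$, so that always $\langle y,c\rangle\ge\beta\gamma$. Finally let
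$$g=Ta/M+g',$$
where $g'$ is an independent centered Gaussian vector with covariance $\mathrm{Id}-T\Pi T^{\top}/M^2$. This matrix is positive semidefinite by (ii).

If $a$ had its unweighted Gaussian law, $g$ would be standard Gaussian. Conditioning on $c$ fixes $j$ and the sign $s$ of $a_j$, and multiplies that law by the density $(sa_j)_+/\mathbf E_0(sa_j)_+$. This density has second moment $\pi$. By Jensen's inequality and data processing, we have a design with $\kappa=\ln\pi$.

Given $a$, the index $j$ has probability $|a_j|/S(a)$. Therefore
$$\mathbf E[c-\sigma g\mid a]=Ta\Bigl(\frac1{S(a)}-\frac1\Lambda\Bigr).$$
The function $S$ is $\sqrt r$-Lipschitz, so its variance under $\mathbf E_0$ is at most $r$ by the Gaussian Poincaré inequality. Also $\mathbf E_0\|Ta\|^2\le M^2r/R$. As $a$ has density $S(a)/\Lambda$, Cauchy–Schwarz gives
$$\mathbf E\bigl\|\mathbf E[c-\sigma g\mid a]\bigr\|=\frac{\mathbf E_0\bigl[\|Ta\|\,|S(a)-\Lambda|\bigr]}{\Lambda^2}\le\frac{Mr}{\Lambda^2\sqrt R}=o(\gamma). \tag{6}$$

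*The error.* Apply Lemma 6 with $p=2\nu/(1-\beta\gamma/2)$, which is at most $1$ for large $m$. The list is fixed and $y$ is a function of $a$. So part (a), Jensen's inequality and (6) give
$$\mathbf E\langle h,c-\sigma g\rangle\le\mathbf E\bigl\|\mathbf E[c-\sigma g\mid y]\bigr\|=o(\gamma).$$
By part (b) and (5), $\mathbf E\zeta\le O(\gamma/A')+o(\gamma)$. Fix $A'$ so that this is at most $\beta\gamma/4$ for large $m$. Against the unlimited adversary we then have
$$\mathbf E\operatorname{err}(h)\ge\nu\,\frac{1-\beta\gamma/4-o(\gamma)}{1-\beta\gamma/2}\ge\nu+\frac{\nu\beta\gamma}4-o(\gamma).$$

*The number of flips.* By part (c), $\zeta'\le\beta\gamma/4$ except with probability $e^{-\Omega(k)}$. When this holds, $q\le\nu(1-\beta\gamma/4)$, and Hoeffding's inequality bounds the probability of overflow by $e^{-m\nu^2\beta^2\gamma^2/8}$. Both $k$ and $m\gamma^2$ grow as positive powers of $m$. So overflow has probability $o(\gamma)$, and making the adversary legal changes the expected error by $o(\gamma)$. $\square$

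**Remark.** In [4,6] the adversary's allowance is a $\operatorname{Bin}(m,\nu)$ variable instead of $\nu m$. Theorems 3 and 7 hold in that model too. Draw the allowance independently of everything else. It covers the flips with probability at least $1/2-o(1)$ in the first proof, and, by Hoeffding's inequality, $1-o(\gamma)$ in the second.

## 4. Upper bound results

One algorithm matches both lower bounds (see Fig. 1). It passes a mixture of concepts through a smoothed threshold, an idea we take from Blanc [4]. Our analysis adds the exact dependence on $\nu$ and $\Delta$ for finite classes, and the better exponent in fixed dimension. Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and put $\psi(t)=\int_0^t\operatorname{clip}(s/\lambda)\,ds$.

> **Algorithm** Smooth-Vote
>
> - **Inputs:** $\nu$, a number $0<\lambda\le1/2$, and examples $(x_1,y_1),\dots,(x_m,y_m)$.
> - **Let** $V$ be the set of concepts with at most $\nu m$ disagreements, keeping one for each labeling of the sample.
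> - **Find** $f$ in the convex hull of $V$ that minimizes $\sum_t\psi(f(x_t))$.
> - **Output** $h=\operatorname{clip}(f/\lambda)$.

*Fig. 1. The smoothed vote.*

**Theorem 10.** *Consider burst noise of rate $0<\nu<1/2$.*

*(a) Let $C$ be finite, $0<\Delta\le\nu/2$ and $0<\delta<1$. If $m\ge1024\,\nu^3\Delta^{-4}\ln(3|C|/\delta)$, then Smooth-Vote with $\lambda=\Delta/\nu$ has error at most $\nu+\Delta$ with probability at least $1-\delta$.*

*(b) Let $C$ be a fixed class that labels any $t$ points in $O(t^d)$ ways, where $d\ge1$. For example, $C$ may have VC dimension $d$. Then $\operatorname{Exc}(C,\nu,m)\le O(m^{-(d+1)/(4d+2)})$.*

**Proof.** Write $\hat{\mathbf E}$ for the average over the sample. On the sample, the target $c$ agrees with a member of $V$. So the optimality of $f$ gives $\hat{\mathbf E}\,h(c-f)\ge0$.

We have $hf=|f|$ where $|f|\ge\lambda$. Elsewhere $hf\ge|f|-\lambda/4$ and $1-|f|\ge1/2$. In both cases $1-hf\le(1+\lambda/2)(1-|f|)$. Also $\hat{\mathbf E}(1-|f|)\le\hat{\mathbf E}(1-yf)\le2\nu$, by the definition of $V$. Hence
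$$\hat{\mathbf E}\,\frac{1-hc}2\le\nu+\frac{\lambda\nu}2. \tag{7}$$

It remains to pass from the sample to $P$. The loss is $(1-hc)/2=\varphi((1-fc)/2)$, where
$$\varphi(t)=\tfrac12\bigl(1-\operatorname{clip}((1-2t)/\lambda)\bigr).$$
This function is $(1/\lambda)$-Lipschitz and has $\varphi(0)=0$.

(a) Let $B=\{c'\in C:P(c'\ne c)\le4\nu\}$. Members of $V$ differ from $c$ on at most $2\nu m$ examples. By Chernoff's bound, $V\subseteq B$ except with probability $|C|e^{-\nu m/2}\le\delta/3$.

Let $Z$ be the largest absolute difference between the true and sample means of the loss, over all $f$ in the convex hull of $B$. For such $f$, the function $(1-fc)/2$ is a convex combination of the indicators $\mathbf 1[c'\ne c]$ with $c'\in B$. Apply symmetrization [18, Lemma 2.3.1] and the contraction inequality [12, Theorem 4.12], each of which costs a factor $2$ inside a convex increasing function. With independent uniform signs $s_i$ and $0<t\le1$, they give
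$$\mathbf Ee^{t\lambda mZ/4}\le\mathbf E\exp\Bigl(t\max_{c'\in B}\Bigl|\sum_is_i\mathbf 1[c'(x_i)\ne c(x_i)]\Bigr|\Bigr)\le2|C|\bigl(1+4\nu(\cosh t-1)\bigr)^m\le2|C|e^{4\nu mt^2}.$$
Taking $t=\lambda^2/64$ and using Markov's inequality,
$$\Pr[Z\ge\Delta/2]\le2|C|\exp\Bigl(-\frac{m\Delta^4}{1024\,\nu^3}\Bigr)\le\frac{2\delta}3 .$$
Together with (7), this proves (a).

(b) By Lemma 8(a), $C$ has covering numbers $O(\varepsilon^{-2d})$ in $L_2$ of every finitely supported distribution. A bounded class with covering numbers $O(\varepsilon^{-v})$ has a convex hull with log covering numbers $O(\varepsilon^{-2v/(v+2)})$ [18, Theorem 2.6.9]. So the losses, as $f$ ranges over the convex hull of $C$, have log covering numbers $O((\lambda\varepsilon)^{-2d/(d+1)})$. By the entropy integral bound [18, Theorem 2.14.1], their largest deviation has expectation
$$O\Bigl(m^{-1/2}\int_0^1(\lambda\varepsilon)^{-d/(d+1)}\,d\varepsilon\Bigr)=O\bigl(m^{-1/2}\lambda^{-d/(d+1)}\bigr).$$
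Add this to (7), and take $\lambda=m^{-(d+1)/(4d+2)}$ for large $m$. $\square$

Combining Theorems 3, 7 and 10 gives the results stated in the introduction.

**Corollary 11.** *Let $C$ consist of $N$ concepts that are pairwise uncorrelated under some distribution, with $\nu,\Delta,N$ as in Theorem 3. Under burst noise, error $\nu+\Delta$ with confidence $9/10$ takes $\Theta(\nu^3\Delta^{-4}\ln N)$ examples. For fixed $n\ge2$ and $0<\nu<1/2$, as $m\to\infty$,*
$$\operatorname{Exc}(\mathrm{HS}_n,\nu,m)=\Theta\bigl(m^{-n/(4n-2)}\bigr).$$

### 4.1. Sequential adversaries

Finally, the slow rates really are caused by the adversary's view of later instances. This follows from the weighted majority argument of Littlestone and Warmuth [13], with mistakes counted against the true labels.

**Proposition 12.** *Against a sequential adversary of rate $\nu$, a finite class with $|C|\ge2$ can be learned to error $\nu+O(\sqrt{\ln(|C|/\delta)/m})$ with probability $1-\delta$. For fixed $n$, the class $\mathrm{HS}_n$ can be learned to expected error $\nu+O(\sqrt{\ln m/m})$.*

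**Proof.** Give each concept weight $1$, and fix $0<a\le1/2$. Let $h_t$ be the weighted majority vote before example $t$. When $h_t(x_t)\ne y_t$, multiply the weights of the concepts that agree with $y_t$ by $1+a$, and the other weights by $1-a$. The total weight never increases.

Suppose there are $k_0$ updates on correct labels and $k_1$ on flipped labels. The target's weight shows that $(1+a)^{k_0}(1-a)^{k_1}\le|C|$, and so $k_0\le(1+4a)k_1+2\ln|C|/a$. We have $h_t(x_t)\ne c(x_t)$ exactly at those $k_0$ updates and at the flipped labels that cause no update. The number of such rounds is therefore at most
$$(1+4a)\nu m+2\ln|C|/a .$$
Since the adversary is sequential, the differences $\operatorname{err}(h_t)-\mathbf 1[h_t(x_t)\ne c(x_t)]$ are martingale increments. Output the average of the $h_t$. Azuma's inequality, with $a=\min(1/2,\sqrt{\ln|C|/m})$, gives the first claim.

For halfspaces, keep one concept for each labeling of the first $m_0=\lceil\sqrt{m\ln m}\rceil$ instances. There are $O(m_0^{n-1})$ of them. By the standard bound for consistent hypotheses, the one that matches the target has expected error $O(\ln m/m_0)$. Run the algorithm above with this finite class on the remaining examples, and count that concept's errors as additional flips. $\square$
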